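# Searching the Critical Regions of a Parametric Linear Program in Square-Root Quantum Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reverse search lists the $N$ critical regions of a (multi)parametric linear program (pLP) in time linear in $N$. This paper shows that a quantum computer can answer questions about all of these regions without listing them. Consider a rational pLP of encoding length $L$, with any number of parameters, that is non-degenerate or has been lexicographically perturbed. We give a bounded-error algorithm that runs in time $\sqrt N\,\mathrm{poly}(L)$ on $\mathrm{poly}(L)$ qubits and does not need to know $N$. It decides whether every region passes a given polynomial-time test, maximises a polynomial-time function over the regions and, to any fixed accuracy, estimates $N$ and samples a uniform region.**

**The main ingredient is classical. It is a randomised construction of a symmetric random walk on the regions, with polynomial-time steps and commute times at most $N\,\mathrm{poly}(L)$, although the adjacency graph may have diameter $N-1$. For verification and for estimating $N$, we also prove that the exponent $1/2$ is optimal under the quantum strong exponential time hypothesis, and that the exponent $1$ of enumeration is optimal for classical algorithms under the randomised strong exponential time hypothesis.**

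## I. INTRODUCTION

A model predictive controller with linear dynamics, polyhedral constraints and a 1- or $\infty$-norm cost computes its input from a linear program

$$u^*(x)=\arg\min_u\{-b^Tu \mid A^Tu\le Ex+c\}, \tag{1}$$

in which the measured state $x$ is a parameter. The optimiser can be chosen to be affine on each of finitely many polyhedra, called critical regions [1]. Their number $N$ may be exponential in the size of the problem.

Jones and Maciejowski [2] viewed the regions as the vertices of a projected polytope and applied reverse search [3] to list them in time linear in $N$, with memory independent of $N$. Later work treats parametric complementarity problems [4] and distributes the enumeration over many processors [5], [6]. All of these methods visit every region.

The list is often only a means to a short answer. A designer wants to know whether a set is invariant under the controller, how large the gain can be, or how much memory the explicit solution would need. Polynomial-time answers are not to be expected (see [7] for the gain of quadratic programs). This leaves the question of whether the answers must cost as much as the list.

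Grover's algorithm [8] searches $N$ items in about $\sqrt N$ steps, but it needs the items to be indexed, and the regions are not. Quantum backtracking [9], [10] and quantum walks on electrical networks [11], [12] need only local access. Applied to the reverse-search tree or to the adjacency graph, they take roughly $\sqrt{Nr}$ steps, where $r$ is the depth or the effective resistance. With a single parameter the regions already form a chain, possibly of exponential length [13]. Then $r$ is of order $N$ and nothing is gained. Bisection repairs this for one parameter, but nested bisection pays a further factor for each coordinate.

This paper removes the dependence on $r$ for any number of parameters. For non-degenerate or lexicographically perturbed problems, we prove the following.

1. Shortcuts, computable in polynomial time from either end, can be added to the adjacency graph so that all effective resistances become polynomial in the input length (Theorem 2). The construction uses a short random seed.
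2. For any non-negative polynomial-time weight on the regions, a quantum algorithm estimates the total weight and samples a region in proportion to its weight, in time $\sqrt N$ times a polynomial (Theorem 3). Verification, optimisation and approximate counting follow.
3. Under the appropriate strong exponential time hypotheses, the best exponent of $N$ for verification and approximate counting is exactly $1$ classically and exactly $1/2$ quantumly (Theorem 4).

The first result is the main new step. We draw parallel lines through the parameter space and measure a region by the number of lines that meet it. Along each of these lines, a short sequence of jumps leads to the root or to a region more than twice as large. Together the lines form a connection of low resistance, and the size can double only polynomially often.

Section II gives the background. Section III introduces the lines and Section IV builds the walk. The quantum algorithm is given in Section V. Section VI proves the lower bounds and compares the result with existing methods. Sections VII and VIII contain extensions and an example.

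## NOTATION

We write $\mathrm{poly}(\cdot)$ for a polynomial whose degree is independent of the instance, and in particular of the number of parameters. The $i$th unit vector is $e_i$. A *facet* of a polyhedron is a face of codimension one. Standard facts on the complexity of linear programs and on the encoding length of their solutions [14] are used without comment.

## II. PRELIMINARIES

### A. Parametric Linear Programming

As in [2], we work with the problem

$$\min_\lambda\{(Ex)^T\lambda \mid \lambda\in D\},\qquad D=\{\lambda\mid A\lambda=b,\ \lambda\ge0\},\qquad x\in\mathcal X, \tag{2}$$

where $A\in\mathbb Q^{m\times n}$ has rank $m$, $E\in\mathbb Q^{n\times d}$, and $\mathcal X\subseteq\mathbb R^d$ is a full-dimensional cone given by rational inequalities. The optimum is assumed finite on $\mathcal X$. The dual of (1), over any full-dimensional polyhedron of states, takes this form after adding one homogenising parameter.

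We assume that $D$ is *non-degenerate*: every basic feasible solution has $m$ positive entries. This can be enforced by a lexicographic perturbation of $b$, realised with rational numbers of polynomial length. As in [2], all statements then refer to the perturbed problem.

**Definition 1 (Critical region):** For a feasible basis $B$, let $R_B$ be the set of $x\in\mathcal X$ at which the basic solution $\lambda^B$ is optimal. The *critical regions* are the distinct full-dimensional sets $R_B$. Their number is $N$.

### B. Accessible Partitions

Only the following properties of the regions will be used.

**Definition 2:** An *accessible partition* of size $L\ge d\ge2$ is a finite set of full-dimensional polyhedral cones in $\mathbb R^d$, called regions, with disjoint interiors and convex union $\mathcal X$, such that:

- **(P1)** Each region has a unique name of $L$ bits. From the name one can compute, in time $\mathrm{poly}(L)$, an irredundant description by at most $L$ inequalities with integer coefficients of magnitude less than $2^L$.
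- **(P2)** Each facet of a region lies in the boundary of $\mathcal X$ or is a facet of another region, called a *neighbour*.
- **(P3)** Given a rational point that is interior to a region or outside $\mathcal X$, one can in polynomial time name the region or report that there is none. A rational point of length $\mathrm{poly}(L)$ interior to some region $R_0$, the *root*, is known.

**Lemma 1:** The critical regions of (2) form an accessible partition of size polynomial in the encoding length of (2).

*Proof:* We may assume $d\ge2$ by adding an unused parameter. By non-degeneracy, the tangent cone of $D$ at $\lambda^B$ is generated by its $n-m$ edge directions. If these are the columns of $F_B$, then $R_B=\{x\in\mathcal X\mid F_B^TEx\ge0\}$. This gives the descriptions in (P1).

The set $R_B$ is also the intersection of $\mathcal X$ with the inner normal cone of $E^TD$ at $E^T\lambda^B$. Normal cones meet in common faces, so the regions have disjoint interiors and satisfy (P2). They cover $\mathcal X$ because the optimum is finite there.

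The optimal face of $D$ is constant on the interior of a region. Name the region by the basis of the lexicographically smallest vertex of that face. Linear programming finds this name from any interior point.

Finally, add $(\eta,\eta^2,\dots,\eta^d)$ to an interior point of $\mathcal X$. For a sufficiently small $\eta$ of polynomial length, the result is still interior and lies on no facet hyperplane of any region. ■

Neighbours can be computed in polynomial time in any accessible partition. Take a rational point in the relative interior of a facet, move outwards by $2^{-\mathrm{poly}(L)}$, and apply (P3).

We replace $L$ by a polynomial in $L$ when convenient. After a linear change of coordinates, we may therefore assume that

$$-e_d\in\operatorname{int}R_0 . \tag{3}$$

### C. Computational Tools

**Theorem 1** [15]: A randomised algorithm approximates the volume of a rational polytope, given by inequalities, within a factor $1\pm\delta$ and with failure probability at most $\gamma$. Its running time is polynomial in the encoding length, $1/\delta$ and $\log(1/\gamma)$.

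Quantum algorithms are circuits under classical control, and time counts both gates and classical steps. No quantum random-access memory is assumed.

## III. LINES THROUGH THE PARTITION

Write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$. The *shadow* of a region $R$ is

$$S(R)=\{y\in[-1,1]^{d-1}\mid (y,t)\in R\text{ for some }t\}.$$

Eliminating the single variable $t$ gives a description of $S(R)$ of polynomial length. The shadow is full-dimensional, so a linear program finds an axis-parallel cube inside it of half-width at least $r_0=2^{-\mathrm{poly}(L)}$, where $r_0$ does not depend on $R$. Fix an integer $\beta=\mathrm{poly}(L)$ with

$$\beta\ge 2L+2,\qquad 2^{-\beta}\le r_0/(2d). \tag{4}$$

Let $\Omega$ be the set of $y\in(-1,1)^{d-1}$ such that each $y_i$ is an odd multiple of $2^{-i\beta}$. Then $|\Omega|=2^h$, where $h=\beta d(d-1)/2$. We identify $y\in\Omega$ with the *line* $\{y\}\times\mathbb R$.

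The *grid points* of a line are those at which $t\in(-2^\beta,2^\beta)$ is an odd multiple of $2^{-d\beta}$. They are indexed upwards by $\tau=0,\dots,2^q-1$, where $q=(d+1)\beta$.

**Lemma 2:** On every line $y\in\Omega$ the following hold.

1. Each grid point is interior to a region or outside $\mathcal X$.
2. Each region that meets the line contains a non-empty interval of grid points.
3. Grid point $0$ lies in $R_0$, and the grid points in $\mathcal X$ form an initial segment.
4. Different regions containing consecutive grid points are neighbours.

*Proof:* Let $c$ be a non-zero integer vector with all $|c_i|<2^\beta$, and let each $x_i$ be an odd multiple of $2^{-i\beta}$. If $c_j$ is the last non-zero entry, then $2^{j\beta}c^Tx$ is congruent modulo $2^\beta$ to an odd multiple of $c_j$. Hence

$$c^Tx\neq0. \tag{5}$$

So no grid point lies on a facet hyperplane of any region, which proves the first claim.

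Consider such a hyperplane, with normal $(c,c_d)$, where $c\in\mathbb Z^{d-1}$. If $c_d=0$, the line misses it by (5). Otherwise the line crosses it at $t=-c^Ty/c_d$. Since $|t|<d2^L\le2^{2L}$, the crossing lies between the first and last grid points.

The crossings of two distinct hyperplanes, with normals $(c,c_d)$ and $(\tilde c,\tilde c_d)$, are at distance

$$\frac{|(c_d\tilde c-\tilde c_dc)^Ty|}{|c_d\tilde c_d|}\ \ge\ 2^{-(d-1)\beta-2L}\ \ge\ 4\cdot2^{-d\beta}.$$

Here (5) applies because $c_d\tilde c-\tilde c_dc$ is non-zero with entries of magnitude less than $2^{2L+1}$. The grid spacing is $2\cdot 2^{-d\beta}$, so a grid point separates any two crossings.

Near any point of the line that it contains, a region therefore coincides with the whole space or with a halfspace transversal to the line. It contains a segment between consecutive crossings, or a half-line beyond the outermost one, and hence a grid point. Convexity gives the second claim.

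If consecutive grid points lie in different regions, these regions coincide with opposite halfspaces near the single crossing between the points. By (P2) they are neighbours.

By (3), $(y,t)\in R_0$ as $t\to-\infty$, and there is no crossing below grid point $0$. The third claim follows from the convexity of $\mathcal X$. ■

Each line is now given shortcuts of the kind used in skip lists [16].

**Definition 3 (Link):** A *link* of scale $j\in\{0,\dots,q-1\}$ on a line is a pair of grid points with indices $k2^j$ and $(k+1)2^j$ that lie in two different regions. The link *joins* these regions.

A region occupies an interval of the line, so it has at most one upward and one downward link of each scale. Each can be computed from the description of the region and one use of (P3).

**Lemma 3:** Let $\mathcal S$ be any set of regions, and let the line $y$ meet $R\in\mathcal S$. There is a path of at most $2q$ distinct links on $y$ that starts at $R$ and stays in $\mathcal S$. It ends either at $R_0$ or at a region with a neighbour outside $\mathcal S$.

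*Proof:* Start at a grid point $\tau$ in $R$. All smaller indices lie in $\mathcal X$. Repeatedly clear the lowest non-zero binary digit of $\tau$, as long as the new point lies in a region of $\mathcal S$. This takes at most $q$ moves. If index $0$ is reached, the path ends at $R_0$.

Otherwise we stop with $2^j\mid\tau$, the region of $\tau$ in $\mathcal S$, and the region of $\tau-2^j$ outside $\mathcal S$. While $j>0$, examine the midpoint $\tau-2^{j-1}$, move to it if its region is in $\mathcal S$, and in either case decrease $j$ by one. The three conditions are preserved. After at most $q$ further moves we have $j=0$, and Lemma 2 gives a neighbour outside $\mathcal S$.

Every move either stays within one region or is a link. The links are distinct because $\tau$ decreases. ■

## IV. A WALK OF LOW RESISTANCE

### A. Choosing a Line

Let the *width* $w(R)$ be the number of lines that meet $R$. The walk must choose among these lines almost uniformly, and the choice must be reversible. We combine the reduction of sampling to counting [17] with arithmetic coding. Put $s=2h+3$.

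**Lemma 4:** Every region has $1\le w(R)\le2^h$. For $0<\gamma<1$, a random seed of length $\mathrm{poly}(L,\log(1/\gamma))$ determines, for every $R$, a partition of $\{0,\dots,2^s-1\}$ into possibly empty intervals $I_R(y)$, $y\in\Omega$, with the following properties.

1. For every seed, one can compute $I_R(y)$ from $y$, and $y$ from any element of $I_R(y)$, in time $\mathrm{poly}(L,\log(1/\gamma))$.
2. With probability at least $1-\gamma$ the seed is *good*, meaning that

$$|I_R(y)|\ge\frac{2^s}{8w(R)}\quad\text{for all }R\text{ and all lines }y\text{ meeting }R. \tag{6}$$

*Proof:* The points of $\Omega$ are the centres of $2^h$ boxes, of equal volume $\omega$, that tile $[-1,1]^{d-1}$. Let $S^+$ and $S^-$ be the dilations of $S(R)$ by the factors $1\pm1/(2d)$ about the centre of its inscribed cube.

By (4), a box whose centre is in $S(R)$ lies in $S^+$, and a box that meets $S^-$ has its centre in $S(R)$. Hence $w(R)\ge1$ and

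$$\operatorname{vol}S^+=\Big(\frac{2d+1}{2d-1}\Big)^{d-1}\operatorname{vol}S^-\le3\,w(R)\,\omega. \tag{7}$$

The boxes are the leaves of a binary tree of depth $h$, obtained by repeatedly halving $[-1,1]^{d-1}$. For each node $Q$, estimate $\operatorname{vol}(S^+\cap Q)$ within a factor $1\pm1/(8h)$ by Theorem 1. Zero volumes are recognised by linear programming.

Use the same random bits, the seed, for all estimates and all regions. There are at most $2^{L+h+1}$ estimates. If each fails with probability at most $\gamma2^{-L-h-1}$, then all are accurate with probability at least $1-\gamma$.

Assign $\{0,\dots,2^s-1\}$ to the top node. Split the interval of each node between its two children in proportion to their estimates, rounding the first length down. If both estimates vanish, give everything to the first child. The intervals at the leaves are the $I_R(y)$. Both required maps are computed by one descent of the tree.

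Suppose that all estimates are accurate and $y$ meets $R$. By (7), the true volume ratios along the path to its box have product at least $1/(3w(R))$. Each estimated ratio is at least $1-1/(4h)$ times the true one, and each rounding loses less than one element. Therefore

$$|I_R(y)|\ge\frac34\cdot\frac{2^s}{3w(R)}-h\ge\frac{2^s}{8w(R)},$$

since $2^s/(8w(R))\ge2^h\ge h$. ■

### B. Step Function

Let $2^\sigma$ be the smallest power of two that is at least $L+2q$. Every region has $2^{\sigma+s}$ *ports* $(i,a)$, where $0\le i<2^\sigma$ and $0\le a<2^s$. Of the values of $i$, $L$ denote facets, and $2q$ denote a scale and a direction $(j,\pm)$.

For a fixed seed, define $\mathrm{step}(R,i,a)$ as follows.

- Suppose that $i$ denotes a facet of $R$ which is facet $i'$ of a neighbour $R'$. Return $(R',i',a)$.
- Suppose that $i=(j,\pm)$. Find $y$ and $k$ such that $a$ is the $k$th element of $I_R(y)$. If $R$ has a link on $y$ of this scale and direction, leading to $R'$, and $I_{R'}(y)$ has a $k$th element $a'$, return $(R',(j,\mp),a')$.
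- In all other cases return $(R,i,a)$.

The function is computable in polynomial time. It is an involution, because a region has at most one link for each line, scale and direction.

Call its two-element orbits *edges*. Each pair of neighbours gives $2^s$ edges. A link on $y$ between $R$ and $R'$ gives $\min(|I_R(y)|,|I_{R'}(y)|)$ edges. Different links give different edges.

Let $P(R,R')$ be the fraction of ports of $R$ that lead to $R'$. The matrix $P$ is symmetric and stochastic, so the uniform distribution is stationary. In effect the walk chooses a random line, as in hit-and-run sampling [18], proposes a jump along it, and applies the Metropolis rule.

For a real function $f$ on the regions, define the *energy*

$$\mathcal E(f)=f^T(I-P)f=2^{-\sigma-s}\sum_{\text{edges}}(\Delta f)^2, \tag{8}$$

where $\Delta f$ is the difference between the values of $f$ at the two ends of an edge.

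### C. Resistance Bound

**Theorem 2:** Let $\rho=17\cdot2^\sigma(2q+1)(h+1)^2$, which is polynomial in $L$. For every good seed, every real function $f$ and every region $R$,

$$|f(R)-f(R_0)|^2\le\rho\,\mathcal E(f). \tag{9}$$

*Proof:* We show that for each $R$ there is a region $R'$, with $R'=R_0$ or $w(R')>2w(R)$, such that

$$|f(R)-f(R')|^2\le17\cdot2^\sigma(2q+1)\,\mathcal E(f). \tag{10}$$

Let $\mathcal S$ consist of the regions of width at most $2w(R)$. For each of the $w(R)$ lines $y$ that meet $R$, take the path $\pi_y$ given by Lemma 3.

Every link of $\pi_y$ joins two regions of $\mathcal S$. By (6), it gives at least $2^s/(16w(R))$ edges. No edge belongs to two links, so (8) implies

$$\frac{1}{16\,w(R)}\sum_{y}\ \sum_{\text{links of }\pi_y}(\Delta f)^2\le2^\sigma\mathcal E(f).$$

The outer sum has $w(R)$ terms. For some line $y$, the inner sum is therefore at most $16\cdot2^\sigma\mathcal E(f)$.

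If this path ends at $R_0$, put $R'=R_0$. Otherwise extend it across a facet to a neighbour $R'\notin\mathcal S$. That facet gives $2^s$ edges, so the additional squared difference is at most $2^\sigma\mathcal E(f)$. The resulting path has at most $2q+1$ steps, and the Cauchy–Schwarz inequality gives (10).

All widths lie between $1$ and $2^h$. Starting from any region, at most $h+1$ applications of (10) lead to $R_0$. The triangle inequality gives (9). ■

**Corollary 1:** For a good seed, the walk $P$ has commute time at most $4\rho N$ between any two regions.

*Proof:* With conductances $P(R,R')$, the effective resistance between $R$ and $R'$ is the maximum of $|f(R)-f(R')|^2/\mathcal E(f)$. By (9) it is at most $4\rho$. The commute time is the resistance multiplied by $\sum_{R,R'}P(R,R')=N$ [19]. ■

*Remark 1:* On a chain of $N$ regions, a symmetric walk that moves only between neighbours has resistance at least $N-1$ between the ends. Its commute time is then at least $N(N-1)$, so some form of shortcut is necessary.

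## V. QUANTUM SEARCH

The quantum techniques in this section are known. The walk operator is due to Szegedy [20], polynomial filtering of such walks appears in [21], and the heavily weighted root comes from [9]–[11]. We give a direct argument from (9), which handles weighted sums and an unknown $N$ together.

### A. Mass Test

Give each region a rational *mass* $\mu(R)\ge1$, computable in polynomial time, and put

$$Z=\sum_R\mu(R),\qquad p=\frac{\mu(R_0)}{Z},\qquad g_0=\sum_R\sqrt{\frac{\mu(R)}{Z}}\;|R\rangle .$$

The next lemma lets us estimate $p$ at a cost that depends on the mass of the root and not on $Z$.

**Lemma 5:** Fix a good seed and $0<\eta<1$. There is a quantum test of cost $\sqrt{\mu(R_0)}\,\mathrm{poly}(L,1/\eta,\log(1/\gamma))$ whose unnormalised output on acceptance is

$$\sqrt p\,g_0+g,\qquad\text{where } g\perp g_0,\quad\|g\|^2\le8\eta .$$

In particular, it accepts with probability between $p$ and $p+8\eta$.

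*Proof:* Let $M=\operatorname{diag}(\mu)$ and $H=M^{-1/2}(I-P)M^{-1/2}$. The spectrum of $H$ lies in $[0,2]$, and $Hg_0=0$. Put $\kappa=\eta^2/(\rho\mu(R_0))$.

*Low eigenvalues.* Let $v$ be a real unit vector in the span of the eigenvectors with eigenvalue at most $\kappa$, and let $f=M^{-1/2}v$. Then $\mathcal E(f)=v^THv\le\kappa$. Since $\sum_R\mu(R)f(R)^2=1$, some region has $|f(R)|\le Z^{-1/2}$. By (9),

$$|v(R_0)|\le\sqrt{\mu(R_0)}\,\big(Z^{-1/2}+\sqrt{\rho\kappa}\big)=\sqrt p+\eta . \tag{11}$$

The projection of $|R_0\rangle$ onto this span therefore has norm at most $\sqrt p+\eta$.

*Walk operator.* Use three registers, holding a name, a port and a flag qubit. Let $|+\rangle$ be the uniform superposition of ports, and define the isometry

$$V|R\rangle=|R\rangle\,|+\rangle\,\Big(\mu(R)^{-1/2}|0\rangle+\sqrt{1-1/\mu(R)}\,|1\rangle\Big).$$

Let $U$ apply step when the flag is $0$, and do nothing otherwise. Since step is an involution, it can be performed in place: compute the image, and then erase the argument by computing it from the image. We have $U^2=I$ and

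$$V^TUV=M^{-1/2}PM^{-1/2}+I-M^{-1}=I-H.$$

The unitary $W=(2VV^T-I)U$ has a circuit of polynomial size. It satisfies $V^TWV=I-H$ and $(W+W^{-1})V=2V(I-H)$. The three-term recurrence for the Chebyshev polynomials $T_k$ now gives $V^TW^kV=T_k(I-H)$.

*Filter.* Let $\ell$ be the smallest power of two with $\ell\ge\sqrt{8/\kappa}$. Apply $V$, and then apply $W^k$ controlled on a uniform superposition of $k=0,\dots,\ell-1$. Measure whether the control is still in that superposition and the state is in the range of $V$. Reject if not, and otherwise undo $V$. On acceptance this applies

$$G(H)=\frac1\ell\sum_{k<\ell}T_k(I-H).$$

For an eigenvalue $z=1-\cos\vartheta$, we have $G(z)=\ell^{-1}\sum_{k<\ell}\cos k\vartheta$. Thus $G(0)=1$ and $|G(z)|\le1$. For $z\ge\kappa$,

$$|G(z)|\le\frac1{\ell\sin(\vartheta/2)}=\frac{\sqrt{2/z}}{\ell}\le\frac12 .$$

The test applies this filter $\lceil\log_2(1/\eta)\rceil$ times to $|R_0\rangle$, and accepts if every round accepts. The component along $g_0$ remains $\sqrt p\,g_0$. By (11), the whole output has norm at most $\sqrt p+2\eta$. Hence $\|g\|^2\le(\sqrt p+2\eta)^2-p\le8\eta$. The cost follows from $\ell=O(\sqrt{\rho\mu(R_0)}/\eta)$. ■

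The rotation of the flag has been treated as exact. Computing it to polynomially many bits makes the total error of the algorithm below negligible.

### B. Algorithm

A *weight* is a function $\phi$ from regions to rational numbers in $\{0\}\cup[2^{-L},2^L]$, computable from the name in time $\mathrm{poly}(L)$. Write $\Phi=\sum_R\phi(R)$. The algorithm uses the masses

$$\mu_{K,\theta}(R)=1+\theta\,\phi(R)+\begin{cases}K,&R=R_0,\\0,&\text{otherwise,}\end{cases}$$

whose total is $Z_\theta=N+\theta\Phi+K$.

To *estimate* $p$ means to run the test $O(\delta^{-2}\log(L/\varepsilon))$ times with $\eta=\delta/16$, and to take the acceptance frequency $\hat p$. The corresponding estimate of the total mass is $\hat Z_\theta=\mu_{K,\theta}(R_0)/\hat p$.

---

**Algorithm 1** Weighted sum and sample over the critical regions

**Input:** An accessible partition, a weight $\phi$ and an accuracy $0<\varepsilon<1$

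**Output:** An estimate $\hat\Phi$ of $\Phi$ and, if $\Phi>0$, a region

1. Draw the seed with $\gamma=\varepsilon/5$, and set $\delta=\varepsilon/1000$.
2. For $K=1,2,4,\dots$, estimate $p$ for $\mu_{K,0}$, until $\hat p\ge1/2$. Keep this $K$ and the estimate $\hat Z_0$.
3. For $\theta=2^{-2L},2^{-2L+1},\dots,2^{2L+4}$, compute $\hat Z_\theta$. As soon as $\hat Z_\theta-\hat Z_0\ge2K$, report $\hat\Phi=(\hat Z_\theta-\hat Z_0)/\theta$ and go to Step 5.
4. Report $\hat\Phi=0$ and halt.
5. Repeat $O(\log(2/\varepsilon))$ times: run the test for $\mu_{K,\theta}$, with $\eta$ a small constant multiple of $\varepsilon^2$. If it accepts, measure the region $R$, and with probability $\theta\phi(R)/\mu_{K,\theta}(R)$ report $R$ and halt.

---

**Theorem 3:** Consider any accessible partition with $N$ regions, and in particular the critical regions of (2). With probability at least $1-\varepsilon$, Algorithm 1 halts in time

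$$\sqrt N\,\mathrm{poly}(L,1/\varepsilon),$$

uses $\mathrm{poly}(L,\log(1/\varepsilon))$ bits and qubits, and reports $\hat\Phi$ with $|\hat\Phi-\Phi|\le\varepsilon\Phi$. If $\Phi>0$, the distribution of the reported region is within $\varepsilon$ of $\phi/\Phi$ in total variation, with failure to report counted as a separate outcome.

*Proof:* Suppose that the seed is good and that every estimate satisfies $|\hat p-p|\le\delta$. We will see that only $O(L)$ estimates are then made. By Lemma 5 and Hoeffding's inequality, the supposition fails with probability at most $2\varepsilon/5$.

In Step 2, $p=(K+1)/(K+N)$. This exceeds $2/3$ once $K\ge2N$, and it is at least $0.499$ when the loop stops. The final value of $K$ therefore satisfies

$$N/4\le K\le4N .$$

Since $N\le2^L$, this takes $O(L)$ rounds.

Consider a round of Step 3 with $\theta\Phi\le5K$. Then $Z_\theta\le10K$ and $p\ge1/10$, so

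$$|\hat Z_\theta-Z_\theta|\le10K\,\frac{\delta}{0.1-\delta}\le102\,\delta K .$$

The same bound holds for $\theta=0$. Hence

$$|\hat Z_\theta-\hat Z_0-\theta\Phi|\le\varepsilon K/4. \tag{12}$$

In the first round $\theta\Phi\le1\le K$. If a round does not stop the loop, (12) gives $\theta\Phi<9K/4$, so $\theta\Phi\le5K$ in the next round too. Thus (12) holds in every round that is executed.

If $\Phi=0$, the stopping condition is never met and $\hat\Phi=0$. If $\Phi>0$, the last value of $\theta$ would give $\theta\Phi\ge2^{L+4}\ge4K$, so the condition is met in some round. In that round $\theta\Phi\ge7K/4$, and (12) gives $|\hat\Phi-\Phi|\le\varepsilon\Phi$.

Every test has root mass at most $40N$, which proves the time bound. Only the seed, some counters and the workspace of one test are stored, which proves the space bound.

Finally consider one trial of Step 5. If the error vector $g$ were zero, the trial would report $R$ with probability $p\,\theta\phi(R)/Z_\theta$. These probabilities are proportional to $\phi$ and have sum at least $1/100$. The error vector changes them by at most $2\sqrt{8\eta}$ in total. With suitable constants, some trial reports a region with probability at least $1-\varepsilon/5$, and the conditional distribution is within $\varepsilon/5$ of $\phi/\Phi$. The remaining $\varepsilon/5$ covers the rounding of rotations. ■

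**Corollary 2:** For (2), each of the following can be done with bounded error in quantum time $\sqrt N\,\mathrm{poly}(L)$ and space $\mathrm{poly}(L)$.

1. Decide whether every region passes a given polynomial-time test, and find a failing region if there is one.
2. Find a region that maximises a given rational-valued polynomial-time function.
3. For fixed $\varepsilon$, estimate $N$ within a factor $1\pm\varepsilon$, and sample a region within $\varepsilon$ of uniformly.

*Proof:* For the first task let $\phi$ be the indicator of failure. For the third let $\phi\equiv1$. In the second, the values have polynomial length, so bisection on the value needs $\mathrm{poly}(L)$ instances of the first task, each run with $\varepsilon=1/\mathrm{poly}(L)$. ■

## VI. COMPLEXITY

### A. Lower Bounds

If the test on a region is a black box, verification requires $\Omega(N)$ classical or $\Omega(\sqrt N)$ quantum queries [22]. This does not exclude an algorithm that exploits the data of the pLP when the question is a simple one. The next theorem addresses such algorithms.

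**Theorem 4:** Suppose that a bounded-error classical or quantum algorithm solves either of the following problems for all non-degenerate pLPs in time $N^\alpha\,\mathrm{poly}(L)$:

1. estimate $N$ within a factor of two;
2. decide whether a specified component of the optimiser is zero on every critical region.

Then an algorithm of the same kind decides satisfiability of CNF formulas with $\nu$ variables in time $2^{\alpha\nu}$ times a polynomial in the length of the formula.

*Proof:* We may assume that no clause is empty or contains a variable twice. Take parameters $\xi\in[-1,1]^\nu$ and $\zeta\in[0,1/2]^{\nu+3}$. For every clause $C$, impose the further restriction

$$\sum_{i\in C}\pm\,\xi_i\ \ge\ \tfrac12-|C|, \tag{13}$$

where the signs are those of the literals. The point $\xi=0$ satisfies (13) strictly, so the parameter set is full-dimensional. Consider the program

$$\max_{u,v}\Big\{\xi^Tu+\sum_j(\zeta_j-\nu)v_j\ \Big|\ 0\le v_j\le1,\ \ |u_i|\le1+\sum_jv_j\Big\}. \tag{14}$$

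Its constraints come in one pair for each variable, and at most one constraint of each pair is active at any feasible point. Introducing slack variables and homogenising therefore gives a non-degenerate problem of the form (2), of polynomial length.

Put $\Lambda(\xi)=\nu-\|\xi\|_1$. Maximising over $u$ gives $u_i=\operatorname{sign}(\xi_i)(1+\sum_jv_j)$ and leaves the objective

$$\|\xi\|_1+\sum_j\big(\zeta_j-\Lambda(\xi)\big)v_j .$$

At a generic parameter the optimiser is unique, and $v_j=1$ exactly when $\zeta_j>\Lambda(\xi)$.

If $\Lambda(\xi)<1/2$, no $\xi_i$ vanishes, and the signs of $\xi$ define a truth assignment. Were a clause $C$ false under it, the left side of (13) would be at most $-|C|+\Lambda(\xi)$, which is a contradiction. For an unsatisfiable formula, then, $\Lambda\ge1/2$ on the whole parameter set. In that case $v=0$ on every region and $N\le2^\nu$.

Suppose instead that $a\in\{-1,1\}^\nu$ is a satisfying assignment. The point $\xi=(1-\frac1{4\nu})a$ satisfies all its restrictions strictly and has $\Lambda(\xi)=1/4$. Choosing each $\zeta_j$ from $\{1/8,3/8\}$ makes every $v\in\{0,1\}^{\nu+3}$ uniquely optimal on an open set of parameters. Hence $N\ge2^{\nu+3}$, and $v_1=1$ on some region.

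Either problem distinguishes the two cases. Run the assumed algorithm for the time it would need if $N\le2^\nu$. Use its answer if it halts, and answer "satisfiable" otherwise. ■

The randomised strong exponential time hypothesis, which originates in [23], rules out such a classical satisfiability algorithm for every $\alpha<1$. Its quantum counterpart [24], [25] does so for every $\alpha<1/2$. Classical graph search attains $\alpha=1$, and Corollary 2 attains $\alpha=1/2$. Under these hypotheses both exponents are optimal.

### B. Comparison to Existing Approaches

The table gives the cost of checking every region, with polynomial factors omitted.

| Method | Cost |
|---|---|
| Enumeration [2], [4] | $N$ |
| Grover search over bases [8] | $\binom nm^{1/2}$ |
| Quantum backtracking on the reverse-search tree [9], [10] | $(N\cdot\text{depth})^{1/2}$ |
| Quantum walk on the adjacency graph [11], [12] | $(N\cdot\text{resistance})^{1/2}$ |
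| Algorithm 1 | $N^{1/2}$ |

The number of bases may be exponentially larger than $N$. The depth and the resistance may both be of order $N$ when $N$ is exponential [13].

Algorithm 1 keeps the memory advantage of reverse search, since it stores no list of regions. Its polynomial factor has high degree, because each step calls a volume algorithm. The result is asymptotic, and no practical speed-up is claimed.

## VII. EXTENSIONS

First, the normal cones of a rational simple polytope, given by its facets, form an accessible partition. Its $N$ vertices can therefore be approximately counted and sampled, and a polynomial-time convex function can be maximised over it, in quantum time $\sqrt N\,\mathrm{poly}(L)$. In this special case, the Kalai–Kleitman diameter bound [26] combined with [11] already gives search in time $\sqrt N$ times a quasi-polynomial factor. Theorem 3 makes the factor polynomial without any bound on the diameter.

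Second, the results cover quadratic costs under a standard regularity condition.

**Corollary 3:** Consider a rational strictly convex quadratic program whose linear cost and right-hand side are affine in a parameter ranging over a full-dimensional polytope. Suppose that, for every parameter, it is feasible and the constraints active at the optimiser are linearly independent. Then Theorem 3 and Corollary 2 hold for its critical regions.

*Proof:* The optimiser and its multipliers are unique. For an index set $J$, let $R_J$ be the set of parameters at which the slacks in $J$ and the multipliers outside $J$ vanish. By the optimality conditions, $R_J$ is the one-to-one projection of a polyhedron. It is therefore a polytope on which slacks and multipliers are affine.

The intersection $R_J\cap R_{J'}$ is obtained from either set by requiring some non-negative affine functions to vanish, so it is a face of both. The distinct full-dimensional sets $R_J$, which are the critical regions, thus have disjoint interiors and satisfy (P2).

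The set of active constraints is constant on the interior of a region and serves as its name. By linear independence, solving the optimality equations for this set gives the description in (P1). Convex quadratic programs can be solved exactly in polynomial time [27], and a root is found as in Lemma 1, which gives (P3). The cones over the regions form an accessible partition. ■

## VIII. EXAMPLE

Let a linear plant be controlled by (1) over a polytope of states, with the dual problem non-degenerate or lexicographically perturbed. The optimiser $u^*$ is then unique and continuous. On the region named by the basis $B$ it equals

$$u^*(x)=A_{*,B}^{-T}(E_{B,*}x+c_B),$$

where $A_{*,B}$ and $E_{B,*}$ consist of the columns of $A$ and the rows of $E$ indexed by $B$. Corollary 2 answers the three questions from the introduction.

- *Invariance.* Whether the closed loop maps the part of a polytope lying in $R_B$ back into that polytope is decided by one linear program per facet. The polytope is invariant exactly when every region passes this test.
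- *Gain.* The Lipschitz constant of the applied input in the $\infty$-norm is the largest induced norm of its gain matrix over the regions.
- *Memory.* The weight $\phi\equiv1$ estimates the number of entries in the explicit controller.

Each answer takes quantum time $\sqrt N\,\mathrm{poly}(L)$, and the explicit controller is never constructed.
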